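# Identifying the cost of an averaged cost per stage linear quadratic regulator by changing the sampling period

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inverse Optimal Control (IOC) seeks the cost behind an expert's behaviour. For the averaged cost per stage linear quadratic regulator, Zhang and Ringh showed that the state cost is in general not identifiable. Their plant is sampled from a continuous-time one, and we ask whether the cost can be recovered by changing only the sampling period. We show that every cost can be recovered unless the plant contains two second-order subsystems that are time reversals of each other. This is decided by a rank test. For almost every plant with $n$ states and $m$ inputs, the number of periods needed is exactly $\lceil (n+m+1)/(2m)\rceil$. Replacing the plant by arbitrary plants of the same size would save at most one experiment. Finally, a convex estimator recovers the cost itself from $M$ noisy trajectories per period, at the rate $M^{-1/2}$. For a rehabilitation crank, any two periods suffice if there is friction, and no number of periods suffices otherwise.

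## 1. Introduction

A cost function is often a more useful description of an expert than a feedback law, because it can be carried over to another plant. For this purpose it is not enough to find some cost that explains the data, since two costs with the same optimal feedback on one plant may have different optimal feedbacks on the next. Such non-uniqueness has accompanied Inverse Optimal Control (IOC) from the beginning (Kalman, 1964; Jameson and Kreindler, 1973).

For linear quadratic regulators over a finite horizon, the time variation of the gain determines the state cost (Zhang, Umenberger and Hu, 2019). A stationary gain carries much less information. Zhang and Ringh (2024) characterized non-identifiability for the averaged cost per stage regulator. They showed that no positive definite state cost is identifiable when there are fewer inputs than states, and they constructed a convex estimator that is consistent for the gain. Later work treats partial observations (Geadah et al., 2025), finite horizons with unknown dynamics (Yu and Ni, 2026), and receding horizons (Jin, Li and Fridovich-Keil, 2026).

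In inverse reinforcement learning, a known remedy is to observe the expert in several environments (Amin, Jiang and Singh, 2017). For entropy-regularized decision processes, Cao, Cohen and Szpruch (2021) showed that two sufficiently different environments or discount factors identify the reward. Rolland et al. (2022) gave a rank condition that can be checked for a given list of environments. Such a condition does not say which one-parameter families of environments contain a successful list, or how long the list must be.

The model of Zhang and Ringh contains a parameter that can be varied without rebuilding the plant, namely the sampling period. They use sampling only to guarantee an invertible system matrix. Here we ask what is learned when the same expert acts at several sampling periods. To our knowledge this question has not been studied. There are three contributions.

1. For every controllable plant, we determine the costs that remain hidden at all sampling periods. We give a necessary and sufficient rank test for there to be none (Theorem 3.2).
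2. We bound from below the dimension of the ambiguity left by $k$ periods, and prove that the bound is attained for almost every plant, for all $n$, $m$ and $k$ (Theorem 3.6). This gives the exact number of periods needed.
3. We show that a multi-period version of the Zhang–Ringh estimator converges to the true cost at the rate $M^{-1/2}$ (Theorem 4.3).

Section 2 formulates the problem, and Section 3 contains the main results. Section 4 treats the estimator, Section 5 works out the rehabilitation example, and Section 6 concludes.

**Notations.** $\mathbb S^n$ is the space of real symmetric $n\times n$ matrices, ordered by $\succeq$. The transpose $(\cdot)^T$ never involves conjugation. For index sets $S$ and $S'$, $\Delta_{SS'}$ is the corresponding block of $\Delta$. We write $h_{1:k}=(h_1,\dots,h_k)$. Random vectors are in boldface.

## 2. Problem formulation and hidden costs

Consider the plant $\dot x=\hat Ax+\hat Bu$, with $\hat A\in\mathbb R^{n\times n}$ and $\hat B\in\mathbb R^{n\times m}$.

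**Assumption 2.1** (Plant). The pair $(\hat A,\hat B)$ is controllable, $\hat B$ has full column rank, and $m<n$.

Holding the input constant over periods of length $h$ gives
$$A_h=e^{\hat Ah},\qquad B_h=\int_0^he^{\hat A\tau}\hat B\,d\tau .$$
We call $h>0$ *admissible* if $(A_h,B_h)$ is controllable and $B_h$ has full column rank. All small $h$ are admissible, since $((A_h-I)/h,\,B_h/h)\to(\hat A,\hat B)$. By analyticity, the inadmissible periods are isolated. The expert is observed only at admissible periods.

At period $h$, the expert solves the forward problem
$$\min\ \lim_{N\to\infty}\frac1N\,\mathbb E\sum_{t=1}^N\big(\boldsymbol x_t^T\bar Q\boldsymbol x_t+\boldsymbol u_t^T\boldsymbol u_t\big)\quad\text{s.t.}\quad \boldsymbol x_{t+1}=A_h\boldsymbol x_t+B_h\boldsymbol u_t+\boldsymbol w_t. \tag{1}$$
As in Zhang and Ringh (2024), the control weight is the identity and the cost is charged at the sampling instants. For a state cost $Q$, the gain formula and the discrete-time algebraic Riccati equation can be written as
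$$K+B_h^TPF=0,\qquad Q-P+A_h^TPF=0,\qquad F:=A_h+B_hK. \tag{2}$$

**Assumption 2.2** (Common cost). The matrix $\bar Q\succeq0$ is the same at all periods used. At each of them, (2) with $Q=\bar Q$ has a stabilizing solution $\bar P\succeq0$.

The second requirement holds, for instance, if $\bar Q\succ0$. The stabilizing solution is unique, and the optimal control is $\boldsymbol u_t=K_h(\bar Q)\boldsymbol x_t$, where $K_h(\bar Q)$ is the corresponding gain. We call $\bar Q$ *identifiable* from $h_{1:k}$ if no other cost satisfying Assumption 2.2 has the same $k$ gains.

Define the spaces of *hidden costs*
$$\mathcal L(h)=\{\Pi-A_h^T\Pi A_h:\ \Pi\in\mathbb S^n,\ \Pi B_h=0\},\qquad \mathcal L(h_{1:k})=\bigcap_{l=1}^k\mathcal L(h_l).$$
Their elements are quadratic instances of potential shaping (Ng, Harada and Russell, 1999). The next lemma is essentially Proposition 2.6 of Zhang and Ringh (2024).

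**Lemma 2.3.** *If $Q$ and $\bar Q$ satisfy Assumption 2.2, then $K_h(Q)=K_h(\bar Q)$ if and only if $Q-\bar Q\in\mathcal L(h)$. Moreover, $\dim\mathcal L(h)=\binom{n-m+1}{2}$.*

*Proof.* We drop the index $h$. By (2), $A=(I+BB^TP)F$, so $F$ is invertible. If the gains agree, subtracting the two copies of (2) shows that $\Pi=P-\bar P$ satisfies $\Pi B=0$ and
$$Q-\bar Q=\Pi-A^T\Pi F=\Pi-A^T\Pi A.$$
Conversely, given such a $\Pi$, the matrix $\bar P+\Pi$ solves (2) for $Q$ with the gain $K_h(\bar Q)$. It is therefore the stabilizing solution.

Finally, if $\Pi B=0$ and $\Pi=A^T\Pi A$, then $\Pi A^tB=(A^{-T})^t\Pi B=0$ for all $t$, so $\Pi=0$. This gives the dimension. ∎

Thus every cost is identifiable from $h_{1:k}$ if $\mathcal L(h_{1:k})=\{0\}$, and otherwise no positive definite cost is. We also need the classical frequency-domain description of lossless forms (cf. Willems, 1972). Let $G_h(z)=(zI-A_h)^{-1}B_h$.

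**Lemma 2.4.** *A matrix $\Delta\in\mathbb S^n$ lies in $\mathcal L(h)$ if and only if*
$$G_h(1/z)^T\Delta\,G_h(z)\equiv0. \tag{3}$$

*Proof.* If $\Pi B_h=0$, then $\Pi A_hG_h(z)=z\Pi G_h(z)$, which gives (3) for $\Delta=\Pi-A_h^T\Pi A_h$.

Conversely, (3) implies $\sum_{t\in\mathbb Z}x_t^T\Delta x'_t=0$ for any two finitely supported noise-free trajectories $(x,u)$ and $(x',u')$. By controllability, every pair $(x_0,u_0)$ occurs in such a trajectory. If $x_0=0$, the truncation of $(x,u)$ to $t\ge0$ is again a trajectory, so $\sum_{t\ge0}x_t^T\Delta x_t'=0$. Hence this last sum depends only on $x_0$ and $x_0'$, and it equals $x_0^T\Pi x_0'$ for some $\Pi\in\mathbb S^n$. Consequently
$$x_0^T\Delta x_0'=x_0^T\Pi x_0'-x_1^T\Pi x_1'.$$
Taking $u_0=u_0'=0$ gives $\Delta=\Pi-A_h^T\Pi A_h$. Taking $x_0=0$ and $u_0'=0$ gives $B_h^T\Pi A_h=0$, that is, $\Pi B_h=0$. ∎

After denominators are cleared, (3) is a finite linear system for $\Delta$ whose coefficients are entire functions of $(\hat A,\hat B,h)$. We will repeatedly use the following fact.

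**Rank principle.** Suppose that a matrix depending analytically or rationally on parameters has rank at least $r$ at one point. Then some minor of order $r$ is not identically zero, and the rank is at least $r$ *generically*, that is, outside the zero set of that minor. It is enough that rank $r$ is attained in a limit, after rescaling rows. The point may be complex, since the real zeros of a nonzero entire function form a closed null set.

**Problem 2.5.** Decide for which plants there are periods with $\mathcal L(h_{1:k})=\{0\}$, find the least such $k$, and estimate $\bar Q$ from noisy state trajectories at these periods.

## 3. Identifiability analysis

### 3.1. Costs that no sampling period reveals

Let $\mathcal L_\infty$ be the intersection of $\mathcal L(h)$ over all admissible $h$. We compute it by expanding (3) in powers of $h$. The expansion involves the rational functions
$$\ell_p(z)=\Big(z\frac d{dz}\Big)^p\frac z{1-z},\qquad p\ge1,$$
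which equal $\sum_{t\ge1}t^pz^t$ for $|z|<1$. Their numerators are familiar from the theory of sampling zeros (Åström, Hagander and Sternby, 1984). Differentiating the identity $\frac z{1-z}+\frac{1/z}{1-1/z}=-1$ gives
$$\ell_p(1/z)=(-1)^{p+1}\ell_p(z). \tag{4}$$

**Lemma 3.1.** *For each $d\ge2$, the products $\ell_p\ell_{d-p}$ with $1\le p\le d/2$ are linearly independent.*

*Proof.* Suppose that $\sum_{p=1}^{d-1}c_p\ell_p\ell_{d-p}=0$ with $c_p=c_{d-p}$, and put $f(\tau)=\sum_pc_p\tau^p(1-\tau)^{d-p}$. Then $f(0)=0$ and $f(1-\tau)=f(\tau)$. The coefficient of $z^N$ in the relation gives $\sum_{t=1}^{N-1}f(t/N)=0$ for every $N\ge1$.

The Euler–Maclaurin formula is exact for polynomials, so
$$0=N\int_0^1f(\tau)\,d\tau-2\sum_{r\ge1}\frac{\mathsf B_{2r}}{(2r)!}\,f^{(2r-1)}(0)\,N^{1-2r}\qquad\text{for all }N.$$
The sum is finite and the Bernoulli numbers $\mathsf B_{2r}$ are nonzero. Hence all odd derivatives of $f$ vanish at $0$, and $f$ is even. Then $f(1+\tau)=f(-\tau)=f(\tau)$, so the polynomial $f$ is constant. Thus $f=0$ and all $c_p=0$. ∎

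For a complex $n\times n$ matrix $\Delta$, define the $m\times m$ matrices
$$\nu_{ij}(\Delta)=\hat B^T(\hat A^T)^i\,\Delta\,(-\hat A)^j\hat B,\qquad i,j\ge0.$$

**Theorem 3.2** (Identifiability). *Under Assumption 2.1, the following hold.*

*(i) A matrix $\Delta\in\mathbb S^n$ lies in $\mathcal L_\infty$ if and only if*
$$\nu_{ij}(\Delta)=-\nu_{ji}(\Delta)\qquad\text{for all }i,j\ge0. \tag{5}$$

*(ii) $\mathcal L_\infty=\{0\}$ if and only if, for every $(\gamma,\kappa)\in\mathbb C^2$, at least one of the matrices*
$$\big[\,\hat A^2+\gamma\hat A+\kappa I\quad\hat B\,\big],\qquad\big[\,\hat A^2-\gamma\hat A+\kappa I\quad\hat B\,\big] \tag{6}$$
*has rank $n$.*

*Proof.* (i) Since $A_h^tB_h=B_{(t+1)h}-B_{th}$, for $|z|>1$ and small $h$ we have
$$G_h(z)=(1-z^{-1})\sum_{t\ge1}z^{-t}B_{th}=(1-z^{-1})\sum_{j\ge0}\frac{h^{j+1}}{(j+1)!}\,\ell_{j+1}(1/z)\,\hat A^j\hat B.$$
The Taylor coefficients of $G_h(z)$ at $h=0$ are rational in $z$. Hence the last series is the Taylor series of $G_h(z)$ for every $z\ne0,1$. Using (4),
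$$G_h(1/z)^T\Delta G_h(z)=(1-z)(1-z^{-1})\sum_{i,j\ge0}h^{i+j+2}\,\frac{\ell_{i+1}(z)\,\ell_{j+1}(z)}{(i+1)!\,(j+1)!}\;\nu_{ij}(\Delta).$$
By Lemma 3.1, applied entrywise, all coefficients of this series in $h$ vanish if and only if (5) holds. The claim follows from Lemma 2.4 and analyticity in $h$.

(ii) Let $\mathcal M$ be the space of all complex matrices, symmetric or not, that satisfy (5). The commuting linear maps
$$\Delta\mapsto\hat A^T\Delta-\Delta\hat A,\qquad \Delta\mapsto-\hat A^T\Delta\hat A$$
replace $\nu_{ij}$ by $\nu_{i+1,j}+\nu_{i,j+1}$ and by $\nu_{i+1,j+1}$, respectively. Both therefore preserve $\mathcal M$.

If $\mathcal L_\infty\ne\{0\}$, the two maps have a common eigenvector $\Delta\in\mathcal M$, say with eigenvalues $-\gamma$ and $\kappa$. Put $p(s)=s^2+\gamma s+\kappa$. Multiplying the first eigenvalue equation by $\hat A^T$ on the left, or by $\hat A$ on the right, and using the second gives
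$$p(\hat A)^T\Delta=0,\qquad\Delta\,p(-\hat A)=0. \tag{7}$$
By (5), $\nu_{00}=\nu_{11}=0$ and $\nu_{10}=-\nu_{01}$. If $\nu_{10}$ were zero, (7) would give $\nu_{ij}=0$ for all $i,j$, and controllability would give $\Delta=0$. Hence $(\Delta\hat B)^T$ and $\hat B^T\Delta$ are nonzero. By (7) and $\nu_{00}=0$, they annihilate from the left the first and the second matrix in (6), respectively.

Conversely, suppose that $c_\pm^T[\,p(\pm\hat A)\ \ \hat B\,]=0$ with $c_\pm\ne0$. Put $b_\pm^T=c_\pm^T\hat A\hat B$. Then
$$c_\pm^T(\pm\hat A)^i\hat B=\pm r_i\,b_\pm^T,\qquad\text{where } r_0=0,\ r_1=1,\ r_{i+2}=-\gamma r_{i+1}-\kappa r_i.$$
In particular $b_\pm\ne0$, by controllability. For $\Delta_0=\hat A^Tc_+c_-^T+c_+c_-^T\hat A$ we obtain
$$\nu_{ij}(\Delta_0)=(r_ir_{j+1}-r_{i+1}r_j)\,b_+b_-^T,$$
so $\Delta_0\in\mathcal M$. Since $\nu_{ij}(\Delta_0^T)=(-1)^{i+j}\nu_{ji}(\Delta_0)^T$, the matrix $\Delta=\Delta_0+\Delta_0^T$ also lies in $\mathcal M$. It is nonzero, because $\nu_{10}(\Delta)=b_+b_-^T+b_-b_+^T\neq0$. Its real or its imaginary part is a nonzero element of $\mathcal L_\infty$. ∎

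Condition (6) is a second-order analogue of the controllability test of Hautus (1969). It fails exactly when the plant has two nonzero outputs $y_\pm=c_\pm^Tx$, possibly complex and possibly equal, such that
$$\ddot y_++\gamma\dot y_++\kappa y_+=b_+^Tu,\qquad\ddot y_--\gamma\dot y_-+\kappa y_-=b_-^Tu.$$
This is the damped oscillator and its time-reversed partner studied by Bateman (1931). The hidden cost constructed in the proof is $\frac d{dt}(y_+y_-)$.

**Corollary 3.3.** *(i) Let $\chi$ be the minimal polynomial of $\hat A$. If $\gcd(\chi(s),\chi(-s))$ has degree at most one, then $\mathcal L_\infty=\{0\}$. For $m=1$ the converse also holds.*

*(ii) Consider a fully actuated mechanism $\mathsf M\ddot q+\mathsf D\dot q+\mathsf Kq=u$ with $\mathsf M\succ0$ and arbitrary $\mathsf K$. Then $\mathcal L_\infty=\{0\}$ if $\mathsf D\succ0$, and $\mathcal L_\infty\ne\{0\}$ if $\mathsf D=0$.*

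*Proof.* (i) Suppose that the test fails. By controllability, neither of $c_\pm^T$ is a left eigenvector of $\hat A$. Hence $p(\pm s)$ are their minimal polynomials, and both divide $\chi$. Conversely, if a quadratic $p(s)$ divides $\chi(s)$ and $\chi(-s)$, then both $p(\pm\hat A)$ have rank at most $n-2$. One more column cannot raise the rank to $n$.

(ii) Direct substitution shows that $[\,p(\pm\hat A)\ \ \hat B\,]$ loses rank if and only if some $c\ne0$ satisfies $c^T\mathsf M^{-1}\mathsf D=\pm\gamma c^T$ and $c^T\mathsf M^{-1}\mathsf K=\kappa c^T$. If $\mathsf D\succ0$, the eigenvalues of $\mathsf M^{-1}\mathsf D$ are positive, so this cannot happen for both signs. If $\mathsf D=0$, take $\gamma=0$ and let $\kappa$ be an eigenvalue of $\mathsf M^{-1}\mathsf K$. ∎

Finitely many periods always reveal as much as all periods do. Indeed, by Lemma 2.3 some choice of $k=1+\binom{n-m+1}2$ periods gives $\mathcal L(h_{1:k})=\mathcal L_\infty$, and then almost every choice does. For stable plants there is a linear bound.

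**Proposition 3.4.** *If $\hat A$ is Hurwitz and $k=n-m+1$, then $\mathcal L(h_{1:k})=\{0\}$ for almost every $h_{1:k}$.*

*Proof.* For an eigenvalue $\lambda$ of $\hat A$, put
$$R_\lambda(h)=\sum_{t\ge0}e^{\lambda th}A_h^tB_h=(e^{-\lambda h}-1)\sum_{t\ge1}e^{\lambda th}B_{th}.$$
Suppose that $c^TR_\lambda(h)=0$ for all $h>0$. The exponentially decaying function $g(\tau)=e^{\lambda\tau}c^TB_\tau$ then satisfies $\sum_{t\ge1}g(th)=0$ for all $h>0$. Möbius inversion gives $g=0$, so $c=0$ by controllability.

Thus the columns of the matrices $R_\lambda(h)$ span $\mathbb C^n$, and one admissible period already contributes rank $m$. It follows that $[R_\lambda(h_1)\ \cdots\ R_\lambda(h_k)]$ has rank $n$ for some $h_{1:k}$. By the rank principle, this holds for almost every $h_{1:k}$, simultaneously for all $\lambda$.

Fix such periods. The complex matrices $\Delta$ with $\sum_{t\ge0}(A_{h_l}^T)^t\Delta A_{h_l}^tB_{h_l}=0$ for all $l$ form a space that contains $\mathcal L(h_{1:k})$. This space is invariant under left multiplication by $\hat A^T$. If it were nonzero, it would contain some $\Delta\ne0$ with $\hat A^T\Delta=\lambda\Delta$. Then $\Delta R_\lambda(h_l)=0$ for all $l$, a contradiction. ∎

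### 3.2. The exact number of sampling periods

Define
$$d_k(n)=\tfrac12(n-m)\max\{0,\ n+m+1-2km\}.$$
We will show that this is the generic dimension of $\mathcal L(h_{1:k})$. The difficulty is that the sampled plants are far from independent, since the matrices $A_{h_l}$ commute. In modal coordinates the question reduces to the following lemma. Its proof uses specialization and induction, a strategy familiar from polynomial interpolation (Alexander and Hirschowitz, 1995).

**Lemma 3.5.** *Let $k\ge2$ and $n>m$. Let $V\in\mathbb C^{n\times m}$ have rows $v_1,\dots,v_n$, any $m$ of which are linearly independent. For generic $\sigma^1,\dots,\sigma^k\in\mathbb C^n$, the complex symmetric solutions $\Delta$ of*
$$\sum_{j=1}^n\frac{\Delta_{ij}}{\sigma^l_i+\sigma^l_j}\,v_j=0,\qquad i=1,\dots,n,\quad l=1,\dots,k, \tag{8}$$
*form a space of dimension at most $d_k(n)$.*

*Proof.* Let $V_S$ consist of the rows of $V$ indexed by $S$, and put $\Gamma_{SS'}=V_S^T\Delta_{SS'}V_{S'}$. If $|S|,|S'|\le m$, then $\Gamma_{SS'}=0$ implies $\Delta_{SS'}=0$. We also use the following observation.

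(∗) *Let $X$ and $Z$ be disjoint, with $|X|=m$ and $|Z|=m-1$. If $DV_X=CV_Z$ with $D$ diagonal, then $D=0$ and $C=0$.*

Indeed, choose $\xi\ne0$ with $V_Z\xi=0$. No entry of $V_X\xi$ vanishes, so $D=0$, and then $C=0$.

Steps 1 and 2 treat the critical size $n_k=(2k-1)m-1$, for which we must show that $\Delta=0$.

**Step 1: $k=2$ and $n=3m-1$.** Given a total order $\prec$ on the indices, let $\pi(i)$ be the position of $i$ and put $\sigma_i=t^{\pi(i)}$. Multiply equation $i$ by $\sigma_i$ and let $t\to\infty$. The limit is
$$\tfrac12\Delta_{ii}v_i+\sum_{j\prec i}\Delta_{ij}v_j=0.$$
Split the indices into sets $X,Y,Z$ of sizes $m,m,m-1$. Use the two orders $Y\prec X\prec Z$ and $Z\prec X\prec Y$, with a fixed order inside each set. Write $\Delta_{SS}=T_S+T_S^T$ with $T_S$ lower triangular.

The equations of the first set in each order are $T_YV_Y=0$ and $T_ZV_Z=0$, so $T_Y=0$ and $T_Z=0$. The other equations are then
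$$\begin{aligned}\Delta_{XY}V_Y+T_XV_X&=0,&\qquad\Delta_{ZY}V_Y+\Delta_{ZX}V_X&=0,\\ \Delta_{XZ}V_Z+T_XV_X&=0,&\qquad\Delta_{YZ}V_Z+\Delta_{YX}V_X&=0.\end{aligned}$$
Put $\Omega=V_X^TT_XV_X$. The left column gives $\Gamma_{XY}=\Gamma_{XZ}=-\Omega$, and the right column then gives $\Gamma_{ZY}=\Gamma_{YZ}=\Omega^T$. Since $\Gamma_{ZY}=\Gamma_{YZ}^T$, the matrix $\Omega$ is symmetric.

Hence $T_X$ is symmetric, and being triangular it is diagonal. Applying (∗) to the lower left equation gives $T_X=0$. So $\Omega=0$ and $\Delta=0$. The rank principle completes this step.

**Step 2: from $k\ge2$ to $k+1$.** Split the $n_{k+1}=n_k+2m$ indices into $O=\{1,\dots,n_k\}$ and two sets $U,U'$ of size $m$. Call an entry of $\Delta$ *new* if it has an index in $U\cup U'$. Partition
$$O=S_1\cup\dots\cup S_{2k-3}\cup X\cup Z,$$
where $|Z|=m-1$ and the other sets have size $m$.

Define $\varepsilon_j=0$ on $U$, $\varepsilon_j=1$ on $U'$, $\varepsilon_j=j+1$ on $O\setminus X$, and $\varepsilon_j=2(j+1)$ on $X$. Take
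$$\sigma^{k+1}_j=1+t\varepsilon_j\ \text{ on }O,\qquad \sigma_j^{k+1}=-1+t\varepsilon_j\ \text{ on }U\cup U'.$$
Multiply the equations with $l=k+1$ by $t$ and let $t\to0$. Only the terms linking $O$ with $U\cup U'$ survive. Put $E=\operatorname{diag}(\varepsilon_j)_{j\in O}$ and $W=V_U^T\Delta_{UO}E^{-1}$. The limit equations with $i\in O$ and $i\in U$ give
$$V_U^T\Delta_{UO}=WE,\qquad V_{U'}^T\Delta_{U'O}=-W(E+I),\qquad WV_O=0. \tag{9}$$

The relations (9), together with the equations (8) with $l\le k$ and $i\in U\cup U'$, involve only new entries. We claim that, for generic $\sigma^1,\dots,\sigma^k$, they force all new entries to vanish. It suffices to check one limiting choice. Write $W_S$ for the columns of $W$ indexed by $S$.

* For $1\le l\le k-2$, let $\sigma^l$ equal $1$ on $U$, $-1+t$ on $S_{2l}$, $2$ on $U'$, $-2+t$ on $S_{2l+1}$, and $3$ elsewhere. Multiplying by $t$ and letting $t\to0$ gives $\Delta_{US_{2l}}=0$ and $\Delta_{U'S_{2l+1}}=0$. By (9), $W_{S_r}=0$ for $2\le r\le2k-3$.

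* Let $\sigma^{k-1}$ equal $1$ on $U$, $-1+t$ on $U'\cup S_1$, and $3$ elsewhere. In the same limit, the equations at $U'$ give $\Delta_{U'U}=0$. Those at $U$ then give $\Delta_{US_1}=0$, so $W_{S_1}=0$.

* Let $\sigma^k$ equal $1$ on $U$ and $2$ on $U'$, and let $\sigma^k_j=j$ on $O$. By (9) and $\Delta_{UU'}=0$, the equations at $U$ and $U'$ become
$$\tfrac12\Gamma_{UU}=-W_XV_X,\qquad\tfrac14\Gamma_{U'U'}=W_X\Theta V_X,\qquad\Theta=\operatorname{diag}\Big(\frac{j+1}{j+2}\Big)_{j\in X}. \tag{10}$$

Write $W_X=V_X^TD$. By (10), both $D$ and $D\Theta$ are symmetric. Thus $D$ commutes with $\Theta$, whose diagonal entries are distinct, and $D$ is diagonal. The last relation in (9) now reads $V_X^TDV_X+W_ZV_Z=0$, so (∗) gives $D=0$ and $W_Z=0$. Hence $W=0$, and (9) and (10) prove the claim.

Once the new entries vanish, the equations with $l\le k$ and $i\in O$ are the system (8) of size $n_k$. By induction they generically give $\Delta_{OO}=0$. The two generic conditions can be met simultaneously, so the limit system has only the zero solution. The rank principle completes the induction.

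**Step 3: other sizes.** If $n<n_k$, append generic rows to $V$. A solution of size $n$, padded with zeros, solves the system of size $n_k$ and therefore vanishes.

If $n>n_k$, then $n-1\ge km$, so we can choose disjoint sets $S_1,\dots,S_k\subset\{1,\dots,n-1\}$ of size $m$. Let $\sigma^l$ equal $-1+t$ on $S_l$ and $1$ elsewhere. After rescaling, the equations with $i=n$ tend to $\Delta_{nS_l}V_{S_l}=0$. Generically they thus impose $km$ independent conditions on the last row of $\Delta$.

A solution whose last row is zero solves the system of size $n-1$. By induction on $n$, the dimension is at most $d_k(n-1)+n-km=d_k(n)$. ∎

We can now prove the main theorem.

**Theorem 3.6** (Number of periods). *For every plant satisfying Assumption 2.1 and all admissible periods,*
$$\dim\mathcal L(h_{1:k})\ \ge\ \tfrac12(n-m)\max\{0,\ n+m+1-2km\}.$$
*For almost every $(\hat A,\hat B)$, equality holds for almost every $h_{1:k}$. In particular, let*
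$$k^\star=\Big\lceil\frac{n+m+1}{2m}\Big\rceil.$$
*No positive definite cost is ever identifiable from fewer than $k^\star$ periods. For almost every plant, almost every choice of $k^\star$ periods identifies every cost.*

*Proof.* We first prove the inequality. By Assumption 2.1, the space of equilibria $\mathcal E=\{x:\hat Ax\in\operatorname{im}\hat B\}$ has dimension $m$. If $\hat Ax+\hat Bu=0$, then $A_hx+B_hu=x$ for every $h$. Hence $\Pi A_hx=\Pi x$ whenever $\Pi B_h=0$, and every form in $\mathcal L(h)$ vanishes on $\mathcal E\times\mathcal E$.

The symmetric forms that vanish there make up a space of dimension $\frac12(n-m)(n+m+1)$. By Lemma 2.3, each $\mathcal L(h_l)$ has codimension $m(n-m)$ in that space. This gives the inequality, with equality for $k=1$.

Now let $k\ge2$. By the rank principle and Fubini's theorem, it suffices to find one complex plant and one choice of periods for which the complex symmetric solutions of (3), for $h=h_1,\dots,h_k$, have dimension at most $d_k(n)$.

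Take $V$ as in Lemma 3.5, $\hat A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ and $\hat B=\hat AV$. For one period $h$, put
$$a_i=e^{\lambda_ih},\qquad\sigma_i=\frac{a_i+1}{a_i-1},\qquad\text{so that}\qquad\sigma_i+\sigma_j=\frac{2(a_ia_j-1)}{(a_i-1)(a_j-1)}.$$
Row $i$ of $G_h(z)$ is $(a_i-1)v_i/(z-a_i)$. If the $a_i$ are distinct and no product $a_ia_j$ equals $1$, the residue of the left side of (3) at $z=a_i$ is
$$-2a_i\Big(\sum_j\frac{\Delta_{ij}}{\sigma_i+\sigma_j}\,v_j\Big)^Tv_i.$$
Thus (3) at the $k$ periods implies (8).

These side conditions and the conclusion of Lemma 3.5 hold whenever a certain nonzero polynomial in the $nk$ numbers $e^{\lambda_ih_l}$ does not vanish. Choose $h_1,\dots,h_k$ linearly independent over $\mathbb Q$. Distinct monomials in these numbers are then distinct exponential functions of $\lambda\in\mathbb C^n$, and so they are linearly independent. Hence the polynomial is nonzero for some $\lambda$. ∎

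For almost every plant, therefore, two periods suffice exactly when $n<3m$. With one input, $\lceil n/2\rceil+1$ periods are needed. Much more invasive experiments cannot do substantially better.

**Corollary 3.7.** *Let $(A_l,B_l)$, $l=1,\dots,k$, be any controllable discrete-time plants with $n$ states, invertible $A_l$, and $B_l$ of full column rank $m$. If their gains identify some positive definite cost, then $k\ge k^\star-1$. If all $A_l$ are equal, then $k\ge n/m$.*

*Proof.* The proof of Lemma 2.3 applies to each plant. Each hidden space has codimension $m(2n-m+1)/2\le mn$ in $\mathbb S^n$. A trivial intersection therefore requires $k\ge\lceil(n+1)/(2m)\rceil\ge k^\star-1$.

If all $A_l$ equal $A$ and $km<n$, some $\Pi\neq0$ annihilates every $B_l$. Then $\Pi-A^T\Pi A\ne0$ is hidden for all the plants. ∎

So when $n/m$ is large, changing the sampling period generically takes at most about half as many experiments as relocating the actuators.

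## 4. IOC algorithm

### 4.1. Construction

Fix periods with $\mathcal L(h_{1:k})=\{0\}$. Write $A_l,B_l,\bar P_l,\bar K_l,F_l$ for the true quantities at period $h_l$.

**Assumption 4.1** (Data). At each period we observe $M$ independent copies of $\boldsymbol y_t=\boldsymbol x_t+\boldsymbol v_t$, $t=1,\dots,N$, where $N\ge2$. The initial state and all noise vectors are independent. The noises have zero mean and known covariances $\Sigma_w^l$ and $\Sigma_v^l$. The matrix $\mathbb E[\boldsymbol x_1\boldsymbol x_1^T]$ is finite and positive definite.

Let $\hat X_t^l$ be the sample mean of $\boldsymbol y_t\boldsymbol y_t^T-\Sigma_v^l$ at period $h_l$. We add up $k$ copies of the objective of Zhang and Ringh (2024), with a shared $Q$. For $\theta=(Q,P_1,\dots,P_k)$, put
$$\Psi_M(\theta)=\sum_{l=1}^k\operatorname{tr}\Big[P_l\big(\hat X_N^l-\hat X_1^l-(N-1)\Sigma_w^l\big)+Q\sum_{t=1}^{N-1}\hat X_t^l\Big],$$
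$$H_l(\theta)=\begin{bmatrix}B_l^TP_lB_l+I&B_l^TP_lA_l\\A_l^TP_lB_l&A_l^TP_lA_l+Q-P_l\end{bmatrix}.$$
Let $\mathscr D$ be the set where $Q$, all $P_l$ and all $H_l(\theta)$ are positive semidefinite and $\|\theta\|\le\varphi$, in the Frobenius norm. The bound $\varphi$ is chosen so large that $\bar\theta=(\bar Q,\bar P_1,\dots,\bar P_k)$ lies in $\mathscr D$.

The estimate $\theta_M$ is any measurable minimizer of $\Psi_M$ on $\mathscr D$. This is a semidefinite program whose size does not depend on $M$.

### 4.2. Statistical analysis

Put $\Psi=\mathbb E\,\Psi_M$. For a single period, $\Psi$ is flat along the hidden costs. The additional periods remove these flat directions.

**Lemma 4.2** (Quadratic growth). *There is $c>0$ such that $\Psi(\theta)-\Psi(\bar\theta)\ge c\|\theta-\bar\theta\|^2$ for all $\theta\in\mathscr D$.*

*Proof.* Let $X_l=\sum_{t<N}\mathbb E\hat X_t^l\succ0$ and $J_l=[\bar K_l^T\ \ I]^T$. Since $\mathbb E\hat X^l_{t+1}=F_l\,\mathbb E\hat X^l_t\,F_l^T+\Sigma_w^l$, we have
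$$\Psi(\theta)=\sum_l\operatorname{tr}\big[X_l\big(J_l^TH_l(\theta)J_l-\bar K_l^T\bar K_l\big)\big].$$
Equation (2) says that $H_l(\bar\theta)J_l=0$. On $\mathscr D$ the matrices $H_l$ are positive semidefinite and bounded, so $H_l^2\preceq CH_l$ for a constant $C$. Hence, for some $c'>0$,
$$\Psi(\theta)-\Psi(\bar\theta)\ge c'\sum_l\|H_l(\theta)J_l\|^2.$$
Write $\theta-\bar\theta=(\Delta,\Pi_1,\dots,\Pi_k)$. Then
$$H_l(\theta)J_l=\begin{bmatrix}B_l^T\Pi_lF_l\\ \Delta-\Pi_l+A_l^T\Pi_lF_l\end{bmatrix}.$$
If these $k$ matrices vanish, then $\Pi_lB_l=0$ and $\Delta\in\mathcal L(h_{1:k})=\{0\}$. As in Lemma 2.3, all $\Pi_l$ then vanish. The linear map taking $\theta-\bar\theta$ to these matrices is thus injective, and the claim follows. ∎

**Theorem 4.3** (Consistency for the cost). *Under Assumptions 2.1, 2.2 and 4.1, if $\mathcal L(h_{1:k})=\{0\}$, then $\theta_M\to\bar\theta$ almost surely. If the initial states and the noises have finite fourth moments, then $\mathbb E\|\theta_M-\bar\theta\|^2=O(1/M)$.*

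*Proof.* We can write $\Psi_M(\theta)-\Psi(\theta)=\langle\boldsymbol g_M,\theta\rangle$, where $\boldsymbol g_M$ is a sum of $k$ centred sample means. Since $\Psi_M(\theta_M)\le\Psi_M(\bar\theta)$, Lemma 4.2 gives
$$c\|\theta_M-\bar\theta\|^2\le\langle\boldsymbol g_M,\bar\theta-\theta_M\rangle.$$
Hence $\|\theta_M-\bar\theta\|\le\|\boldsymbol g_M\|/c$. The strong law of large numbers gives $\boldsymbol g_M\to0$, and finite fourth moments give $\mathbb E\|\boldsymbol g_M\|^2=O(1/M)$. ∎

## 5. Rehabilitation example

Zhang and Ringh (2024) illustrate their method with a patient turning a crank,
$$\dot x_1=x_2,\qquad\dot x_2=-ax_2+bu,$$
where $a=4$, $b=3$ and $h=0.05$. Here $\dim\mathcal L(h)=1$, and the hidden cost can be computed exactly.

Let $a>0$ and $\rho=e^{-ah}$. The functional $\zeta(x)=x_1+x_2/a-hx_2/(1-\rho)$ annihilates $B_h$, and
$$\zeta(x)^2-\zeta(A_hx)^2=-2h\,x_2\big(x_1-\vartheta(h)x_2\big),\qquad\vartheta(h)=\frac h2\coth\frac{ah}2-\frac1a.$$
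Thus $\mathcal L(h)$ is spanned by the form $x_1x_2-\vartheta(h)x_2^2$. The function $\vartheta$ is strictly increasing, so *any* two distinct periods identify the patient's cost.

If $a=0$, the crank is its own time reversal. By Theorem 3.2, the form $x_1x_2$ is then hidden at every period.

The formula also indicates how to choose the periods. As $h\to0$ we have $\vartheta(h)=ah^2/12+O(h^4)$, so two short periods give nearly parallel hidden lines and a poorly conditioned problem. For $a=4$, we find $\vartheta(0.05)\approx0.0008$ and $\vartheta(0.5)\approx0.078$. This suggests taking one period comparable to the time constant $1/a$.

## 6. Conclusions

For the averaged cost per stage regulator, changing the sampling period removes the ambiguity in the state cost, unless the plant contains a second-order subsystem together with its time reversal. For almost every plant, exactly $\lceil(n+m+1)/(2m)\rceil$ periods are needed, and the cost can then be estimated by convex optimization at the rate $M^{-1/2}$.

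These results concern the model (1), in which the cost is charged at the sampling instants. If it is instead integrated between the samples, the total derivatives $\frac d{dt}(x^T\Pi x)$ with $\Pi\hat B=0$ stay hidden at every period.

Three questions remain open. The first is whether the same count holds for prescribed commensurate periods such as $h,2h,\dots,kh$. The second is how it changes when the control weight is also unknown. The third is how to choose the periods so as to minimize the estimation error.
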